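# Difference-in-Differences Inference after Inexact Non-Bipartite Matching of Independently Sampled Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** Difference-in-differences (DID) studies often involve ordinal or continuous doses. For such studies, Heng, Huang and Kang (2025) pair units by non-bipartite matching and give a confidence interval for the sample average DID ratio. Their coverage theorem treats the pairs as randomized, which is justified when matching is exact. We prove asymptotic coverage of the same interval when covariates are continuous, matches are inexact, and the pairs depend on the observed doses. We assume independent and identically distributed units, unconfounded outcome changes, bounded covariates and doses, smooth overlap, and conditions on moments and leverage. No single dose change may have conditional probability near or above one half. There are three results. First, with two or three covariates, the interval is valid after optimal matching on the squared ratio distance with vanishing regularization, provided that covariates enter the mean outcome change through a smooth trend and a smooth dose slope. Second, with any fixed number $d$ of covariates, it is valid after a new matching design, provided that the mean has $d$ continuous derivatives and dose atoms stay below one quarter. Third, close matches alone do not suffice: with three covariates, a matching within a factor $1+o_p(1)$ of optimal can have coverage tending to zero. Neither design fits an outcome model or a propensity score.

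## 1 Introduction

Difference-in-differences (DID) learns about causal effects from changes in outcomes over time. When the treatment is a dose that changes for nearly every unit, there may be no natural control group (de Chaisemartin et al., 2022; Callaway et al., 2024). Heng, Huang and Kang (2025), henceforth HHK, address this with non-bipartite matching (Lu et al., 2001). They pair units with similar covariates and different dose changes, and average the within-pair ratios of outcome DID to dose DID. Their main theorem gives asymptotic coverage for a Wald interval built from this average and the variance estimator of Fogarty (2018).

That theorem requires the two dose trajectories in each pair to be allocated as if by independent fair coins. With continuous covariates there are two obstacles. Paired units have different dose distributions, and exchanging their doses may change the optimal matching (Pimentel and Huang, 2024). Moreover, with $N$ units and $d$ covariates, neighbors are about $N^{-1/d}$ apart, which is at least as large as the standard error once $d\ge2$. For binary treatments, the resulting bias and its correction are studied by Abadie and Imbens (2006, 2011), Sävje (2022), and Guo and Rothenhäusler (2023). For continuous treatments, Frazier et al. (2024) correct the analysis using a generalized propensity score. The work closest to ours is Jin (2026), who studies when inexact matching supports unadjusted paired inference for a binary treatment. We know of no corresponding guarantee for dose-dependent optimal non-bipartite matching.

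In this note we supply one, keeping the estimand, estimator and interval of HHK. In exchange for dropping the randomization condition, we assume independent sampling and smoothness, and our coverage probability includes the sampling of units. The note proceeds as follows.

- Section 2.1 describes two designs. Design A is HHK's optimal matching on a ratio distance. Design B is new, and uses the fact that a unit with an intermediate dose can be either member of its pair. Its balance criterion is related to those of Kallus (2020) and Wang and Zubizarreta (2023) for binary treatments.

- Section 2.2 replaces the randomization condition by a balance condition. We prove it for Design A when $d\in\{2,3\}$ and the mean has smooth varying slopes. We prove it for Design B for every fixed $d$ when the mean has $d$ derivatives and dose atoms are small.

- Section 3.1 links this condition to the bias of the DID ratio estimator.

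- Section 3.2 establishes coverage in both cases. Unlike HHK, we derive the absence of extreme pairs from the design. We also show that a nearly optimal matching can fail.

All proofs are in the Appendix.

## 2 Inexact Non-bipartite Matching Designs for DID with Non-Binary Treatments

### 2.1 The Matching Designs

Let $N$ be even. Unit $n$ has covariates $\mathbf x_n\in[0,1]^d$, a dose trajectory $\mathbf Z_n=(Z_n^0,Z_n^1)\in[0,1]^2$, and a dose change $a_n=Z_n^1-Z_n^0$. After $I$ pairs are formed, $ij$ denotes unit $j$ of pair $i$. Write
$$g_i=a_{i1}-a_{i2},\qquad \boldsymbol\delta_i=\mathbf x_{i1}-\mathbf x_{i2}.$$
The *imbalance* of a function $q(\mathbf x,\mathbf z)$ is
$$B(q)=\sum_{i=1}^I\frac{\bar q_i(\mathbf x_{i1})-\bar q_i(\mathbf x_{i2})}{g_i},\qquad \bar q_i(\mathbf x)=\frac{q(\mathbf x,\mathbf Z_{i1})+q(\mathbf x,\mathbf Z_{i2})}2 .$$

A number is *dyadic* if it is an integer power of two. Let $s$ be the dyadic number with $\log^2N\le Ns^d<2^d\log^2N$. The grid of side $s$ divides $[0,1]^d$ into *cells*.

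**Design A (optimal ratio matching).** Pair all units so as to minimize the sum over pairs of
$$\frac{(\mathbf x_n-\mathbf x_{n'})^T\widehat\Omega\,(\mathbf x_n-\mathbf x_{n'})}{(a_n-a_{n'})^2+\epsilon},\qquad 0\le\epsilon\le N^{-3/2}. \tag{1}$$
A zero denominator gives infinite distance, and ties are broken without using outcomes. The matrix $\widehat\Omega$ is computed from the covariates and equals $\Omega+O_p(N^{-1/2})$ for a fixed positive definite $\Omega$. Taking the inverse sample covariance gives HHK's ratio-type distance with squared Mahalanobis distances, up to scale.

**Design B (balanced quartet matching).** Let $b$ be dyadic with $N^{-1/(2d+1)}\le b<2N^{-1/(2d+1)}$. Divide $[0,1]^{d+2}$ into cubes of side $b$. For each cube, take the monomials in $(\mathbf x,\mathbf z)$ of total degree less than $d$, centered at its center and set to zero outside it. Call these the *basis functions*.

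1. In each cell, set aside at most three units, those with the largest indices, so that $4k$ units remain for some integer $k$.
2. Sort these units by dose change, breaking ties by index. For $j=1,\dots,k$, form a quartet from ranks $j,\ j+k,\ j+2k,\ j+3k$.
3. Each quartet can be paired in three ways. Assign probabilities to these ways so as to minimize the sum, over basis functions $q$, of the absolute expected value of $B(q)$. This is a linear program.
4. Pair the quartets independently with these probabilities.

Design B sets aside at most $3N/\log^2N$ units. If tied doses leave a design or an estimator undefined, define it arbitrarily. This event has vanishing probability in all our results.

### 2.2 Formulation of the Key Balance Condition

For $\mathbf z=(z^0,z^1)$, let $\Delta_n^Y(\mathbf z)=Y_n^1(z^1)-Y_n^0(z^0)$ be the potential outcome change. Put
$$m(\mathbf x,\mathbf z)=E\{\Delta_n^Y(\mathbf z)\mid\mathbf x_n=\mathbf x\}.$$
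The letters $c$ and $C$ denote positive constants that do not depend on $N$ and may change between uses.

**Assumption 1 (Consistency and no interference).** The observed outcome change is $\Delta_n^Y=\Delta_n^Y(\mathbf Z_n)$.

**Assumption 2 (Independent sampling and unconfounded changes).** The triples $(\mathbf x_n,\mathbf Z_n,\Delta_n^Y(\cdot))$ are independent and identically distributed. Given $\mathbf x_n$, the function $\Delta_n^Y(\cdot)$ is independent of $\mathbf Z_n$.

**Assumption 3 (Smooth overlap).** The density $f(\mathbf x\mid\mathbf z)$ of $\mathbf x_n$ given $\mathbf Z_n=\mathbf z$ lies between $c$ and $C$ on $[0,1]^d$ and is $C$-Lipschitz in $\mathbf x$.

**Assumption 4 (No majority dose).** The law of $a_n$ consists of a part with bounded density and finitely many atoms, either of which may be absent. In addition,
$$\theta:=\sup_{\mathbf x,a}P(a_n=a\mid\mathbf x_n=\mathbf x)<1/2.$$

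**Remark 1.** Assumption 2 allows an additive, time-invariant unmeasured confounder, since it cancels from $\Delta_n^Y(\cdot)$. In Assumption 4, continuous doses have $\theta=0$, ordinal and mixed doses are allowed, and binary dose changes are excluded. If most units in a region share one dose change, they cannot all find nearby partners with a different one; compare Sävje (2022).

Each design has its own condition on the mean.

**Condition A (Smooth Varying Slopes).** We have
$$m(\mathbf x,\mathbf z)=m_0(\mathbf x)+(z^1-z^0)\,m_1(\mathbf x)+m_2(\mathbf z),$$
where $m_0,m_1\in C^2([0,1]^d)$ and $m_2$ is bounded and measurable.

**Condition B (Smooth Mean and Small Atoms).** We have $m\in C^d([0,1]^{d+2})$ and $\theta<1/4$.

Condition A permits nonlinear covariate trends, effect modification, and a nonlinear common dose response. It restricts only the conditional mean, so individual response curves may have other shapes.

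**Proposition 1 (Balance under Design A).** Let $d\in\{2,3\}$ and suppose Assumptions 2–4 hold. With probability tending to one, every pair of Design A satisfies
$$|g_i|\ge N^{-2/5},\qquad \|\boldsymbol\delta_i\|\le Cs|g_i|. \tag{2}$$
Moreover, $\sum_i g_i^{-2}=O_p(N\log^2N)$. Under Condition A, $B(m)=O_p(N^{4/9}\log^3N)$.

**Proposition 2 (Balance under Design B).** Let $d\ge1$ be fixed, and suppose Assumptions 2–4 and Condition B hold. With probability tending to one, every pair of Design B satisfies $|g_i|\ge c$ and $\|\boldsymbol\delta_i\|\le Cs$. Moreover, $B(m)=o_p(\sqrt N)$.

Both designs therefore satisfy the *post-matching balance condition*
$$B(m)=o_p(\sqrt N). \tag{3}$$

For Design A with $d=3$, bounding the terms of $B(m)$ separately gives only order $N^{2/3}$, up to logarithms. The extra cancellation comes from the form of the ratio distance. Suppose for illustration that $m=\mathbf u^T\mathbf x$, that $\widehat\Omega$ is the identity, and that $\epsilon=0$. Moving every $\mathbf x_n$ to $\mathbf x_n+ta_n\mathbf u$ changes the total distance of a matching by exactly
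$$2tB(m)+t^2I\|\mathbf u\|^2.$$
A large imbalance would thus let a very small displacement lower the optimal value appreciably. The proof rules this out by showing that the optimal value is tightly concentrated.

Comparing optimal values under statistically indistinguishable perturbations is the method of Chatterjee (2019), and is related to the argument of Aizenman and Wehr (1990). Concentration for ordinary Euclidean matching was studied by Rhee (1993). The distance (1) is singular and has no triangle inequality, so we prove the concentration we need directly.

## 3 DID Analysis under Inexact Matching

### 3.1 The Causal Estimand

HHK's unit-level ratio and sample average DID ratio are
$$\tau_{ij}=\frac{\Delta_{ij}^Y(\mathbf Z_{i1})-\Delta_{ij}^Y(\mathbf Z_{i2})}{g_i},\qquad \tau=\frac1I\sum_{i=1}^I\mu_i,\qquad\text{where }\ \mu_i=\frac{\tau_{i1}+\tau_{i2}}2 .$$
Their estimator is $\widehat\tau=I^{-1}\sum_i\widehat\tau_i$, with $\widehat\tau_i=(\Delta^Y_{i1}-\Delta^Y_{i2})/g_i$. As in HHK, the estimand refers to the pairs actually formed.

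Let $\mathcal D$ contain the covariates, the trajectories, and any random numbers used in matching. Direct calculation gives
$$\widehat\tau_i-\mu_i=\frac{\{\Delta_{i1}^Y(\mathbf Z_{i1})+\Delta_{i1}^Y(\mathbf Z_{i2})\}-\{\Delta_{i2}^Y(\mathbf Z_{i1})+\Delta_{i2}^Y(\mathbf Z_{i2})\}}{2g_i}. \tag{4}$$
Under Assumptions 1 and 2, it follows that
$$E(\widehat\tau-\tau\mid\mathcal D)=B(m)/I. \tag{5}$$

### 3.2 Inference

Let $Q$ be an $I\times L$ matrix determined by $\mathcal D$. Let $H_Q$ be the projection onto its columns, with diagonal entries $h_{ii}$, and let $\mathcal I$ be the identity matrix. With $y_i=\widehat\tau_i/\sqrt{1-h_{ii}}$, HHK's variance estimator and interval are
$$S^2(Q)=I^{-2}\,\mathbf y^T(\mathcal I-H_Q)\mathbf y,\qquad \mathcal C=\big[\widehat\tau\pm\Phi^{-1}(1-\alpha/2)\,S(Q)\big].$$

**Condition C (Moments and Leverage).** Let $e_n(\mathbf z)=\Delta_n^Y(\mathbf z)-m(\mathbf x_n,\mathbf z)$.

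1. For all $\mathbf z,\mathbf z'$, we have $E\{e_n(\mathbf z)^4\mid\mathbf x_n\}\le C$ and $\operatorname{Var}\{e_n(\mathbf z)+e_n(\mathbf z')\mid\mathbf x_n\}\ge c$.
2. The function $\sigma^2(\mathbf x,\mathbf z)=\operatorname{Var}\{e_n(\mathbf z)\mid\mathbf x_n=\mathbf x\}$ has a modulus of continuity in $\mathbf x$ that does not depend on $\mathbf z$.
3. With probability tending to one, $\max_ih_{ii}\le1-c$.

The number of columns of $Q$ may be proportional to $I$. The next lemma isolates what the interval needs from a design.

**Lemma 1.** Suppose that $I$ and $Q$ are determined by a $\sigma$-field $\mathcal G$, and that the vectors $(\widehat\tau_i,\mu_i)$ are independent given $\mathcal G$. Put $\nu_i^2=\operatorname{Var}(\widehat\tau_i-\mu_i\mid\mathcal G)$ and $\nu^2=\sum_i\nu_i^2$. Assume part 3 of Condition C and the following:

- (a) the conditional fourth central moments of $\widehat\tau_i$ and $\widehat\tau_i-\mu_i$ are at most $C\nu_i^4$;
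- (b) $\sum_i\operatorname{Var}(\widehat\tau_i\mid\mathcal G)\ge\{1-o_p(1)\}\nu^2$;
- (c) $\max_i\nu_i/\nu\to0$ in probability;
- (d) $I\,E(\widehat\tau-\tau\mid\mathcal G)=o_p(\nu)$.

Then $\liminf P(\tau\in\mathcal C)\ge1-\alpha$.

Lemma 1 contains HHK's theorem. Under independent fair allocation, take $\mathcal G$ to be their conditioning information. Then (a), (b) and (d) are automatic, and (c) is their Condition 1. Their remaining conditions imply the leverage bound. Our main result covers the case in which fair allocation is unavailable.

**Theorem 1.** Fix $\alpha\in(0,1)$, and suppose Assumptions 1–4 and Condition C hold. Then
$$\liminf_{N\to\infty}P(\tau\in\mathcal C)\ge1-\alpha$$
in each of the following cases.

1. The pairs come from Design A, $d\in\{2,3\}$, and Condition A holds. The length of $\mathcal C$ is then $O_p(N^{-1/2}\log N)$.
2. The pairs come from Design B, $d\ge1$ is fixed, and Condition B holds. The length of $\mathcal C$ is then $O_p(N^{-1/2})$.

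The first case depends on the optimality of the matching, and not only on the closeness of its pairs.

**Proposition 3 (Near-optimality is insufficient).** Let $d=3$, $\epsilon=0$, $\widehat\Omega$ be the identity, and $Q=(1,\dots,1)^T$. There is a distribution satisfying Assumptions 1–4 and Conditions A and C, and a perfect matching that does not use outcomes, with the following properties. Its total distance is $1+o_p(1)$ times the minimum, it satisfies (2) with probability tending to one, and $P(\tau\in\mathcal C)\to0$.

## 4 Discussion

Under independent sampling and the stated smoothness and overlap conditions, HHK's interval does not require exact matches or randomized pairs. With two or three covariates and smooth varying slopes, minimizing the squared ratio distance removes enough bias by itself. With more covariates or general smooth interactions, Design B does so by choosing how to pair within quartets.

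The guarantees have limits. They are not conditional on an arbitrary fixed finite population. They are also asymptotic, and our bounds on the standardized bias decrease slowly. For Design A, we do not settle other values of $d$, nonlinear dose–covariate interactions, a fixed $\epsilon>0$, or HHK's penalty-based and rank-based distances. The simulation in HHK has three covariates and a mean of the form in Condition A, but its Gaussian covariates and doses fall outside our bounded-support assumptions.

## Appendix: Proofs

Throughout, $N$ is sufficiently large.

### A.1 Regular configurations

Fix $\theta<\theta_0<\theta_1<\theta_2<1/2$, with $\theta_0<1/4$ if $\theta<1/4$. By Assumptions 3 and 4, the continuous part of the law of $a_n$ given $\mathbf x_n$ has a uniformly bounded density. Hence there is $\gamma>0$ such that every interval of length $2\gamma$ has conditional probability at most $(\theta+\theta_0)/2$. Cover $[-1,1]$ by finitely many consecutive half-open *bins* of length $\gamma$.

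A *point* is a vector $(\mathbf x,a)$. A finite collection of points is *$\vartheta$-spread* if no two adjacent bins together hold more than a fraction $\vartheta$ of it. We repeatedly use the following fact.

> $(*)$ A $\tfrac12$-spread collection of $2k$ points has a perfect matching with all dose gaps at least $\gamma$.

Indeed, sort by dose and pair rank $j$ with rank $j+k$. A smaller gap would place $k+1$ points in two adjacent bins.

Let $n_0=Ns^d$. A cell is *regular* if its points are $\theta_0$-spread and their number lies between $n_0/C_0$ and $C_0n_0$. For a large constant $C_0$, Chernoff's bound shows that a cell is irregular with probability at most $Ce^{-cn_0}$. This holds both for the sample and for the Poisson process with the same mean measure.

A *regular configuration* has an even number of points, not necessarily $N$, and only regular cells. Since $n_0\ge\log^2N$, the sample is regular with probability tending to one. In a regular configuration, every dyadic cube of side $r\in[s,1]$ is $\theta_0$-spread and holds between $Nr^d/C_0$ and $C_0Nr^d$ points.

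In Lemmas A1–A3, $d\ge2$. The *cost* of a pair is the ratio in (1), with any $\epsilon\in[0,1]$ and any matrix whose eigenvalues lie in a fixed compact subset of $(0,\infty)$. A pair at covariate distance $r$ costs at least $cr^2$. It costs at most $Cr^2$ if its dose gap is at least $\gamma$.

**Lemma A1.** There is a constant $n_*$ with the following property. Suppose an even number of points lie in a face-connected family of dyadic cubes of side $r$. Suppose each cube holds at least $n_*$ of them, and that these are $\theta_2$-spread. Then the points have a perfect matching in which every pair costs at most $Cr^2$.

*Proof.* Root a spanning tree of the family and work upward from the leaves. Whenever a non-root cube holds an odd number of points, reassign one of its original points to its parent. All groups end with even size. Each gains at most $2d$ points and loses at most one, so each is $\frac12$-spread if $n_*$ is large. Each has diameter at most $Cr$. Apply $(*)$. ∎

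### A.2 The optimal matching has no costly pair

**Lemma A2.** In a regular configuration, every pair of every optimal perfect matching costs at most $Cs^2$.

*Proof.* The optimal cost is finite by Lemma A1. Let $\{p_0,p_1\}$ be a pair of largest cost $\ell^2$, and let $\mathbf x_0$ be the location of $p_0$. Distances in this proof are in the maximum norm. Every pair has length at most $C_1\ell$ for a constant $C_1$.

*Step 1: the average cost near $\mathbf x_0$ is small.* Fix $R\ge1$ and $\eta\in(0,1)$. Suppose $r\in[s,1]$ is dyadic and $\eta\ell/2\le r\le\eta\ell$. We claim that, once $n_0$ exceeds a constant depending on $R$ and $\eta$,
$$\text{the pairs with a member within }R\ell\text{ of }\mathbf x_0\text{ have total cost at most }C_R\,r^2N\ell^d. \tag{6}$$
Here $C_R$ does not depend on $\eta$.

Let $\mathcal R$ be the family of dyadic cubes of side $r$ that come within $K\ell$ of $\mathbf x_0$, where $K>R$ is chosen below. This family is face-connected. Consider the pairs with a member in $\mathcal R$. Break each of them independently with probability
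$$\min\{1,e^{-\kappa(u-R)}\},$$
where $u\ell$ is the distance from $\mathbf x_0$ to its nearer member. Call the members of broken pairs *released*.

Within a cube of $\mathcal R$, release probabilities differ by a factor of at most $e^{\kappa(C_1+1)}$. Fix $\kappa>0$ so that $\theta_0e^{\kappa(C_1+1)}<\theta_1$. Summing over cubes shows that the expected number of released points in $\mathcal R$ is at most $C_RN\ell^d$, whatever $K$ is.

A released point outside $\mathcal R$ lies within $(K+C_1+1)\ell$ of $\mathbf x_0$, and its pair has $u\ge K-C_1$. The expected number of such points is therefore at most $C_RK^de^{-\kappa K}N\ell^d$. Choose $K=K(R,\eta)$ to make this at most $c_0Nr^d/K^2$, where $c_0$ is a small constant.

With $K$ and $\eta$ fixed, the number of cubes is bounded and the release probabilities are bounded below. Every count of released points has variance at most twice its mean, and $Nr^d\ge n_0$. For large $n_0$, Chebyshev's inequality therefore gives an outcome with three properties:

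- the released points in each cube of $\mathcal R$ are $\theta_1$-spread and number at least $n_*$;
- at most $2C_RN\ell^d$ points in $\mathcal R$ are released;
- at most $2c_0Nr^d/K^2$ points outside $\mathcal R$ are released.

Every point in the cube containing $\mathbf x_0$ is released. For any given dose, at least a fraction $1-2\theta_0$ of these points lie two or more bins away from it. If $c_0$ is small, we can thus pair each outside point with a distinct point of this cube at dose gap at least $\gamma$. What remains in the cube is $\theta_2$-spread and has at least $n_*$ points. These new pairs cost at most $C\ell^2Nr^d\le Cr^2N\ell^d$ in total.

By Lemma A1, the remaining released points can be paired at total cost at most $C_Rr^2N\ell^d$. By optimality, the broken pairs cost no more than their replacements. They include all the pairs in (6), which proves the claim.

*Step 2: replacing the largest pair by a chain.* Let $\rho$ be the largest dyadic number not exceeding $\min(1,\zeta\ell)$, where $\zeta\in(0,1)$ is a constant chosen below. Join the cubes of side $\rho$ that contain $p_0$ and $p_1$ by a face-connected chain of at most $C\ell/\rho$ such cubes. The chain can be taken within $R\ell$ of $\mathbf x_0$, with $R=C_1+1$.

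Call a pair *internal* if both of its members lie in the same cube of the chain. We claim that, if $\ell/s$ exceeds a constant depending on $\zeta$, then in each chain cube the members of internal pairs are $\theta_1$-spread and number at least $cn_0$.

This is immediate if $\rho=1$. Otherwise $\rho>\zeta\ell/2$. Let $\rho'\in[s,\rho]$ be dyadic. A point whose partner lies outside its cube is either in the outer layer of subcubes of side $\rho'$, or belongs to a pair costing at least $c\rho'^2$. By (6), the fraction of such points is at most
$$C\frac{\rho'}\rho+C_R\frac{r^2}{\rho'^2}\Big(\frac\ell\rho\Big)^d .$$
Choose first $\rho'/\rho$ and then $\eta\le\zeta/2$ to make this fraction as small as needed. Both $\rho'$ and $r$ are at least fixed multiples of $\ell$, so they are at least $s$ when $\ell/s$ is large. The claim follows.

In each chain cube, sample $k$ internal pairs other than $\{p_0,p_1\}$, uniformly and without replacement. By Chebyshev's inequality, if $k\ge n_*$ is a large enough constant, the members of some sample are $\theta_2$-spread, and remain so if $p_0$ or $p_1$ or both are added. This constant depends only on $\theta_1,\theta_2,\gamma$ and $n_*$. In particular it does not depend on $\zeta$.

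Break the sampled pairs and $\{p_0,p_1\}$. Lemma A1 pairs their members at total cost at most
$$Ck(\ell/\rho)\rho^2\le Ck\zeta\ell^2 .$$
Fix $\zeta<1/(Ck)$. The new pairs then cost less than $\{p_0,p_1\}$ alone, which contradicts optimality. Hence $\ell/s$ is bounded by a constant. ∎

### A.3 Concentration of the optimal cost

**Lemma A3.** If two regular configurations agree outside two adjacent cells, their optimal costs differ by at most $Cn_0s^2$.

*Proof.* Take the box of all cells within $K$ cells of the two given ones, where $K$ is a large constant. In an optimal matching of the first configuration, break every pair with a member in the box. By Lemma A2, the released points outside the box lie within $Cs$ of it. They therefore number at most $CK^{d-1}n_0$.

The second configuration has at least $cK^dn_0$ points in the box, and they are $\theta_0$-spread. For large $K$, their union with the released outside points is $\frac12$-spread. This union has even size, because all other points of the second configuration remain paired. By $(*)$, it can be paired at cost at most $CK^{d+2}n_0s^2$. Exchanging the roles of the configurations completes the proof. ∎

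Let $T$ denote the optimal cost computed with the matrix $\Omega$ and $\epsilon=0$.

**Lemma A4.** For $d\in\{2,3\}$, there are numbers $T_N^\circ$ such that
$$P\big(|T-T_N^\circ|>N^{-1/6}\log^3N\big)\to0 .$$

*Proof.* Resampling one unit can change the parities of two distant cells, a change that Lemma A3 does not cover. We therefore represent the configuration by other independent variables.

List the $J=s^{-d}$ cells so that consecutive cells are adjacent. Consider the Poisson process with the same mean measure as the sample. For $\pi\in\{0,1\}$, let $\Lambda_j^\pi$ be the law of its points in cell $j$, given that the cell is regular and that its count has parity $\pi$.

Draw independent $\Xi_j^0\sim\Lambda_j^0$ and $\Xi_j^1\sim\Lambda_j^1$ for all $j$, and independent fair bits $\omega_1,\dots,\omega_{J-1}$. Put $\omega_0=\omega_J=0$ and $\pi_j=\omega_{j-1}+\omega_j \pmod 2$. Fill cell $j$ with $\Xi_j^{\pi_j}$, and call the resulting law $P^*$. Under $P^*$ the configuration is regular, and its parity vector is uniform over the $2^{J-1}$ vectors with even sum.

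Changing one bit, or one pair $(\Xi_j^0,\Xi_j^1)$, affects at most two adjacent cells. McDiarmid's (1989) inequality states that a function $F$ of $k$ independent inputs, each able to change it by at most $\beta$, satisfies $P(|F-EF|>u)\le2e^{-2u^2/(k\beta^2)}$. With $T_N^\circ=E^*T$, Lemma A3 gives
$$P^*(|T-T_N^\circ|>u)\le2\exp\{-cu^2/(Nn_0s^4)\}. \tag{7}$$

A Poisson variable with mean $\lambda$ has either parity with probability at most $(1+e^{-2\lambda})/2$. All cell means are at least $c\log^2N$, so every parity vector has Poisson probability at most $2^{1-J}$. On regular configurations, the Poisson law is therefore bounded above by $P^*$.

The sample is the Poisson process conditioned on having $N$ points, an event of probability at least $c/\sqrt N$. Hence
$$P(|T-T_N^\circ|>u)\le o(1)+C\sqrt N\,P^*(|T-T_N^\circ|>u).$$
For $d\le3$ we have $Nn_0s^4\le CN^{-1/3}\log^{14/3}N$. Taking $u=N^{-1/6}\log^3N$ bounds (7) by $2\exp(-c\log^{4/3}N)$, which proves the lemma. ∎

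### A.4 Proof of Proposition 1

*Dose gaps.* By Lemma A2, with probability tending to one every selected pair has $\|\boldsymbol\delta_i\|\le Cs(g_i^2+\epsilon)^{1/2}$. Given their doses, two sampled units are within covariate distance $r$ with probability at most $Cr^d$. Assumption 4 also gives $P(0<|a_1-a_2|\le u)\le Cu$.

Put $u=N^{-2/5}$, so that $\sqrt\epsilon\le u$. Among all $\binom N2$ possible pairs, the expected number that obey the distance bound and have gap at most $u$ is at most
$$CN^2s^d\big(\epsilon^{d/2}+u^{d+1}\big)\le Cn_0\big(N^{-1/2}+N^{-1/5}\big)\to0 .$$
This proves (2). On the event (2),
$$\sum_ig_i^{-2}\le\sum_{n<n':\,a_n\ne a_{n'}}\frac{\mathbf 1\{\|\mathbf x_n-\mathbf x_{n'}\|\le Cs|a_n-a_{n'}|\}}{(a_n-a_{n'})^2}.$$
Since $d\ge2$, the right side has expectation at most $CN^2s^d=O(N\log^2N)$.

*Reduction to a fixed distance.* Let $\widehat T$ be the cost of the selected matching when computed with $\Omega$ and $\epsilon=0$. Replacing $\widehat\Omega$ by $\Omega$ multiplies all costs by $1+O_p(N^{-1/2})$, uniformly. Setting $\epsilon$ to zero lowers no cost, and by (2) it multiplies the selected costs by at most $1+N^{-7/10}$. Since $T=O_p(Ns^2)$,
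$$\widehat T\le T+O_p(\sqrt N s^2). \tag{8}$$

*A small deformation.* Put $w=N^{-2/9}$ and $t=\sqrt{w/N}=N^{-11/18}$. Let $\chi(\mathbf x)=\min\{1,\operatorname{dist}(\mathbf x,\partial[0,1]^d)/w\}$, and define
$$\mathbf v(\mathbf x,a)=\chi(\mathbf x)\,\Omega^{-1}\Big\{a\nabla m_0(\mathbf x)+\frac{a^2}2\nabla m_1(\mathbf x)\Big\}.$$
Set $\mathbf v=0$ outside the unit cube. This field is bounded and $C$-Lipschitz in $a$. It is $C/w$-Lipschitz in $\mathbf x$, and $C$-Lipschitz in $\mathbf x$ on the inner cube $\{\chi=1\}$. The boundary layer $\{\chi<1\}$ has volume at most $Cw$.

Since $t/w\to0$, each map $\mathbf x\mapsto\mathbf x\pm t\mathbf v(\mathbf x,a)$ is a bi-Lipschitz bijection of $\mathbb R^d$. It fixes every point outside the unit cube, so it maps that cube onto itself. Apply it to every unit, leaving doses unchanged, and let $T_\pm$ be the resulting optimal cost.

The density $f(\mathbf x\mid a)$ of $\mathbf x_n$ given $a_n=a$ inherits the bounds in Assumption 3. At the image of $(\mathbf x,a)$, the likelihood ratio of the deformed law to the original law is
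$$\frac{f(\mathbf x\mid a)}{f(\mathbf x\pm t\mathbf v\mid a)\,\det(\mathcal I\pm t\nabla_{\mathbf x}\mathbf v)}=1+O\big(t+tw^{-1}\mathbf 1\{\chi(\mathbf x)<1\}\big)$$
almost everywhere. The $\chi^2$ divergence for one unit is thus at most $Ct^2/w=C/N$. By the Cauchy–Schwarz inequality, an event of probability $p$ for the original sample has probability at most $(e^Cp)^{1/2}$ for a deformed sample. Lemma A4 therefore holds for $T_+$ and $T_-$ with the same center $T_N^\circ$. Consequently,
$$|T_\pm-T|=O_p(N^{-1/6}\log^3N). \tag{9}$$

Write $\mathbf v_i=\mathbf v(\mathbf x_{i1},a_{i1})-\mathbf v(\mathbf x_{i2},a_{i2})$. The selected matching is feasible for both deformed samples, so
$$T_\pm\le\widehat T\pm2tU+t^2\sum_i\frac{\mathbf v_i^T\Omega\mathbf v_i}{g_i^2},\qquad U=\sum_i\frac{\boldsymbol\delta_i^T\Omega\mathbf v_i}{g_i^2}.$$
By (2) and $s\le w$, we have $\|\mathbf v_i\|\le C|g_i|$. The quadratic term is therefore at most $CNt^2=Cw$. Using both signs, together with (8) and (9), gives
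$$|U|=O_p(t^{-1}N^{-1/6}\log^3N)=O_p(N^{4/9}\log^3N).$$

*Comparison of $U$ with $B(m)$.* Let $\bar a_i=(a_{i1}+a_{i2})/2$, and let $B_i$ be the $i$th term of $B(m)$. The function $m_2$ cancels from $B_i$. Taylor's theorem and (2) give
$$B_i=\frac{\boldsymbol\delta_i^T(\nabla m_0+\bar a_i\nabla m_1)(\mathbf x_{i1})}{g_i}+O(s^2),\qquad |B_i|\le Cs .$$
On the other hand,
$$\mathbf v_i=g_i\,\chi(\mathbf x_{i1})\,\Omega^{-1}(\nabla m_0+\bar a_i\nabla m_1)(\mathbf x_{i1})+\{\mathbf v(\mathbf x_{i1},a_{i2})-\mathbf v(\mathbf x_{i2},a_{i2})\}.$$
If both members lie in the inner cube, the $i$th term of $U$ is therefore $B_i+O(s^2)$. For the $O_p(Nw)$ other pairs, the difference is $O(s+s^2/w)=O(s)$. Hence
$$B(m)=U+O_p(Ns^2+Nws)=O_p(N^{4/9}\log^3N).\qquad∎$$

### A.5 Proof of Proposition 2

Condition on all trajectories and cell memberships, and suppose the sample is regular. The quartets are then fixed. Since $\theta_0<1/4$, the retained units in each cell are $\frac14$-spread. The argument for $(*)$ shows that all gaps within a quartet are at least $\gamma$. Each pair lies in one cell, so $\|\boldsymbol\delta_i\|\le Cs$.

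Under this conditioning the covariate vectors are independent. By Assumption 3, the density of each is $1+O(s)$ times the uniform density on its cell.

Let $\mathcal Q$ be the set of combinations of basis functions with coefficients in $[-1,1]$. The number of basis functions is $J'=O(b^{-d-2})$. For $q\in\mathcal Q$, let $\beta_j^1(q),\beta_j^2(q),\beta_j^3(q)$ be the contributions of quartet $j$ to $B(q)$ under its three pairings. Let $W_j(q)$ be their minimum.

*Each quartet can reduce imbalance on average.* Fix $q$ and $j$, and number the members of the quartet $1,\dots,4$. For $k\ne l$, put
$$\phi_{kl}(\mathbf x)=\frac{q(\mathbf x,\mathbf Z_k)+q(\mathbf x,\mathbf Z_l)}{2(a_k-a_l)}=-\phi_{lk}(\mathbf x).$$
Since $s\le b$, these functions are polynomials of degree less than $d$ on the cell. Let $O_j$ be the largest of their oscillations on the cell, so that $O_j\le Cs$.

A pairing with partner map $\pi$ contributes $\sum_k\phi_{k,\pi(k)}(\mathbf x_k)$. This is a sum of two differences of the form $\phi_{kl}(\mathbf x_k)-\phi_{kl}(\mathbf x_l)$. Its absolute value is thus at most $2O_j$, and its expectation is at most $CsO_j$ in absolute value.

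For distinct $k,l,l'$, antisymmetry gives
$$2\phi_{kl}=(\phi_{kl}-\phi_{kl'})+(\phi_{l'l}-\phi_{l'k})+(\phi_{ll'}-\phi_{lk}).$$
After relabeling, some difference $\phi_{kl}-\phi_{kl'}$ therefore has oscillation at least $2O_j/3$. Let $D$ be the difference between the contributions of the pairings that match $k$ with $l$ and $k$ with $l'$. It is a sum of four independent terms, one of which is $(\phi_{kl}-\phi_{kl'})(\mathbf x_k)$.

On polynomials of bounded degree modulo constants, oscillation on a cube and standard deviation under its uniform law are equivalent norms. The constants do not depend on the cube. Hence $ED^2\ge cO_j^2$. Since $|D|\le4O_j$, it follows that $E|D|\ge cO_j$. The identity $\min(x,y)=(x+y-|x-y|)/2$ now gives
$$EW_j(q)\le CsO_j-\tfrac12E|D|\le-cO_j .$$

*Uniformity over $\mathcal Q$.* By Hoeffding's lemma,
$$Ee^{\lambda W_j(q)}\le\exp(-c\lambda O_j+2\lambda^2O_j^2)\le1$$
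for $\lambda=c'/s$, with $c'$ a small constant. Thus $P\{\sum_jW_j(q)>y\}\le e^{-c'y/s}$ for all $y>0$.

Rounding the coefficients of $q$ to multiples of $1/N$ changes $\sum_jW_j(q)$ by at most $Cs$. A union bound over the $(2N+1)^{J'}$ rounded functions shows that, with probability tending to one,
$$\max_{q\in\mathcal Q}\sum_jW_j(q)\le CsJ'\log N .$$

Let $p$ range over the pairing probabilities, and put $\bar B_p(q)=\sum_j\sum_{k=1}^3p_j^k\beta_j^k(q)$. This function is bilinear on a product of compact convex sets, so the minimax theorem gives
$$\min_p\max_{q\in\mathcal Q}\bar B_p(q)=\max_{q\in\mathcal Q}\sum_jW_j(q).$$
The left side is the optimal value of the linear program in Design B. Since $\mathcal Q=-\mathcal Q$, its solution $p$ satisfies $|\bar B_p(q)|\le CsJ'\log N$ for all $q\in\mathcal Q$.

*Approximation of $m$.* Let $q_m$ be the Taylor polynomial of $m$ of degree $d-1$ on each cube of side $b$. Then $q_m/C\in\mathcal Q$, and $\|\nabla_{\mathbf x}(m-q_m)\|\le Cb^{d-1}$ on each cube. Consequently $|\bar B_p(m-q_m)|\le CNsb^{d-1}$.

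Finally, given the covariates and doses, the quartets are paired independently and each contributes $O(s)$. So $B(m)-\bar B_p(m)=O_p(s\sqrt N)$. Altogether,
$$B(m)=O_p\big(s\{b^{-d-2}\log N+Nb^{d-1}+\sqrt N\}\big)=O_p\big(sN^{(d+2)/(2d+1)}\log N\big).$$
This is $o_p(\sqrt N)$, because $\frac{d+2}{2d+1}-\frac1d<\frac{d+2}{2d}-\frac1d=\frac12$. ∎

### A.6 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* All moments below are conditional on $\mathcal G$. By (a), (c), (d) and Lyapunov's theorem, $I(\widehat\tau-\tau)/\nu$ converges in distribution to a standard normal variable.

Let $G=\operatorname{diag}\{(1-h_{ii})^{-1/2}\}$ and $A=G(\mathcal I-H_Q)G$. The matrix $A$ is positive semidefinite with unit diagonal. With probability tending to one, $\|A\|\le C$, and hence $A^2\preceq CA$.

Write $(\widehat\tau_1,\dots,\widehat\tau_I)^T=\mathbf u+\boldsymbol\xi$, where $\mathbf u$ is the mean vector. Put $V=I^2S^2(Q)=(\mathbf u+\boldsymbol\xi)^TA(\mathbf u+\boldsymbol\xi)$. Then
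$$EV=\mathbf u^TA\mathbf u+\sum_i\operatorname{Var}(\widehat\tau_i).$$
Independence and (a) give
$$\operatorname{Var}V\le C\sum_i(A\mathbf u)_i^2\nu_i^2+C\sum_{i,k}A_{ik}^2\nu_i^2\nu_k^2\le C\max_i\nu_i^2\,(\mathbf u^TA\mathbf u+\nu^2).$$
By (b) and (c), this is $o_p\{(EV)^2\}$. Chebyshev's inequality and (b) yield $V\ge\{1-o_p(1)\}\nu^2$, and the conclusion follows. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $\mathcal G=\mathcal D$. Neither design uses outcomes. By Assumption 2, the functions $\Delta_n^Y(\cdot)$ are therefore independent given $\mathcal D$, each with its conditional law given $\mathbf x_n$.

Equation (4) and Condition C give $c\le g_i^2\nu_i^2\le C$, as well as (a). Since $\max_i\|\boldsymbol\delta_i\|\to0$ in probability, we have, uniformly in $i$,
$$g_i^2\nu_i^2\le\frac12\sum_{j,k=1}^2\sigma^2(\mathbf x_{ij},\mathbf Z_{ik})=\sum_{j=1}^2\sigma^2(\mathbf x_{ij},\mathbf Z_{ij})+o_p(1)=g_i^2\operatorname{Var}(\widehat\tau_i\mid\mathcal D)+o_p(1).$$
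This gives (b).

Since $|g_i|\le2$ and $I\ge N/4$, we have $\nu^2\ge cN$. By Propositions 1 and 2, $\max_i\nu_i^2\le CN^{4/5}$ with probability tending to one, which gives (c). Equations (3) and (5) give (d). This proves coverage.

For the length, $m$ is bounded, so $E(\widehat\tau_i^2\mid\mathcal D)\le Cg_i^{-2}$. Hence $I^2S^2(Q)=O_p(\sum_ig_i^{-2})$. Propositions 1 and 2 now give the stated orders. ∎

### A.7 Proof of Proposition 3

Let $\mathbf x_n$ be uniform on $[0,1]^3$, let $a_n$ be uniform on $[0,1]$, and let $e_n$ be standard normal, all independently. Set $\mathbf Z_n=(0,a_n)$ and $\Delta_n^Y(\mathbf z)=\mathbf u^T\mathbf x_n+e_n$, where $\mathbf u=(1,0,0)^T$. The required assumptions and conditions hold.

Fix a smooth function $\psi\ge0$ with compact support in the open cube and $\int\psi>0$. Put $t=N^{-2/5}$ and
$$\widetilde{\mathbf x}_n=\mathbf x_n-ta_n\psi(\mathbf x_n)\mathbf u .$$
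Use the matching that is optimal for the covariates $\widetilde{\mathbf x}_n$, and write $\widetilde{\boldsymbol\delta}_i$ for their within-pair differences.

The law of $(\widetilde{\mathbf x}_n,\mathbf Z_n)$ satisfies Assumptions 3 and 4 with constants that do not depend on $N$. The proof of Proposition 1 depends on the law only through these constants. Hence (2) holds for $\widetilde{\boldsymbol\delta}_i$ with probability tending to one, and
$$\sum_ig_i^{-2}=O_p(N\log^2N),\qquad \sum_i\mathbf u^T\widetilde{\boldsymbol\delta}_i/g_i=o_p(\sqrt N).$$

Every possible pair satisfies
$$\|\boldsymbol\delta_i-\widetilde{\boldsymbol\delta}_i\|\le Ct(|g_i|+\|\boldsymbol\delta_i\|). \tag{10}$$
Since $t\le s$, the bounds (2) also hold for $\boldsymbol\delta_i$. It follows that
$$B(m)=\sum_i\frac{\mathbf u^T\widetilde{\boldsymbol\delta}_i}{g_i}+t\sum_i\Big\{\frac{\psi(\mathbf x_{i1})+\psi(\mathbf x_{i2})}2+O(s)\Big\}=\Big\{\frac12\int\psi+o_p(1)\Big\}N^{3/5}.$$
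By (5), the conditional bias has order $N^{-2/5}$. The remaining estimation error and $S(Q)$ are both $O_p(N^{-1/2}\log N)$, as in the proof of Theorem 1. So coverage tends to zero.

It remains to check near-optimality. For any matching, let $F$ and $\widetilde F$ be its total distances under the two sets of covariates. By (10) and Minkowski's inequality,
$$|F^{1/2}-\widetilde F^{1/2}|\le Ct(N^{1/2}+F^{1/2}).$$
Apply this to the selected matching and to an optimal matching for the original covariates. The selected matching then satisfies
$$F^{1/2}\le(1+Ct)T^{1/2}+CN^{1/10}.$$

For $\eta>0$, the expected number of possible pairs within covariate distance $\eta N^{-1/3}$ is at most $C\eta^3N$. By Markov's inequality, there are at most $N/4$ of them with probability at least $1-C\eta^3$. In that case $T\ge\eta^2N^{1/3}/4$, since all gaps are at most one. Thus $N^{1/10}=o_p(T^{1/2})$, and $F/T\to1$ in probability. ∎
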